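# The Limits of the Hamming Distance Formula in the Crowded Minority Game

Claude

*Autonomous unpublished manuscript*

## Abstract

D'Hulst and Rodgers estimated the success rate of adaptive agents in the minority game from the Hamming distances between strategies. We determine how accurate this estimate is in the worst case for the crowded game with real histories. The memory $m$ is large, $N\gg4^m$ agents hold $s\ge2$ random strategies each, and a further $o(N2^{-m/2})$ agents may act arbitrarily. For fixed $s$, with high probability, the long-run success rate falls short of $1/2$ by between $1/2-o(1)$ and $O(\sqrt m)$ times the estimated amount. Both ends are attained, the upper one up to a constant factor, by two populations with exactly the same Hamming distances, in which the further agents share one fixed strategy. For suitable very large $s$, the success rates of these two populations tend to $1/2$ and $1/4$. The worst case comes from a new de Bruijn sequence in which, at any moment, only $O(2^m/m)$ histories have been met exactly once. This number is optimal up to a constant factor.

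## 1 Introduction

Traders who judge their strategies on the same price record tend to take the same decisions. In a market that rewards the smaller group, this agreement is costly. It is natural to try to predict the cost from how much the strategies resemble one another.

The minority game makes this question precise. Agents repeatedly choose between two sides, and each follows whichever of his strategies has the best record. D'Hulst and Rodgers [1] measured resemblance by the Hamming distance and obtained a formula for the success rate of these agents. It agreed qualitatively with their simulations. They suggested that the remaining discrepancy comes from ties, because their calculation assumes a single best strategy.

In this paper, we find how large the discrepancy can be in a crowded game that may also contain a vanishing fraction of other agents. For a fixed number of strategies per agent, the formula can overestimate the loss by a factor of two and underestimate it by a factor of order $\sqrt m$, where $m$ is the memory. Asymptotically, it can do no worse. No refinement based on Hamming distances can close this range, because both extremes occur for the same distances.

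In Sec. 2, the model and the crowded regime are defined. In Sec. 3, the success rate is expressed through the number of tied strategies and is bounded on both sides. In Sec. 4, two populations attaining the bounds are presented. The second needs a special circuit of the de Bruijn graph. Its construction is the main part of the work and is given in Sec. 5.

## 2 The model

We use the game of Challet and Zhang [2], called the deterministic version in [1]. The history is the list of the last $m$ winning sides, so there are $P=2^m$ histories. The sides are written $0,1$ in words and $-1,+1$ in sums. A strategy is a vector $\sigma\in\{-1,1\}^P$, and the distance between two strategies is the fraction of histories on which they differ.

Each of $N$ adaptive agents receives a list of $s\ge2$ strategies, all independent and uniformly random. A strategy starts with no virtual points and earns one whenever it predicts the winning side. An agent plays the strategy with the most virtual points, taking the first in his list if there is a tie. We also allow $b\ge0$ *outsiders*, who may act in any way, with $N+b$ odd. The standard game has $b=0$.

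Let $\tau(T)$ be the average success rate of the adaptive agents over the first $T$ steps. We call $L(T)=1/2-\tau(T)$ their *loss*.

Let $S_1,\dots,S_s$ be independent sums of $k$ random signs, and put

$$g(k)=\frac1k\,\mathbb E\max_j S_j .$$

The mean distance from a given strategy to the nearest of $s$ random ones is $\overline d=(1-g(P))/2$. Equations (13) and (14) of [1] predict the success rate $\overline d+(1-2\overline d)\tau^0$. Here $\tau^0$ is a binomial tail, at most $e^{-(N-1)g(P)^2/2}$, which vanishes in the regime considered below. The predicted loss is therefore

$$L_0=\tfrac12-\overline d=\tfrac12 g(P). \tag{1}$$

Throughout, $c$ and $C$ denote positive absolute constants. We need three properties of $g$. The function $g(k)$ is non-increasing, the function $kg(k)$ is non-decreasing, and

$$c\min\Big\{1,\sqrt{\tfrac{\ln s}{k}}\Big\}\le g(k)\le\min\Big\{1,\sqrt{\tfrac{2\ln s}{k}}\Big\}. \tag{2}$$

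The first two follow from the convexity of the maximum, by averaging over a deleted coordinate and over an added sign respectively. The upper bound in (2) is the usual bound for a maximum of sub-Gaussian variables.

For the lower bound, cut the signs into $j=\min\{k,\lceil\log_{11}s\rceil\}$ nearly equal blocks. By the Paley–Zygmund inequality, a block of length $n$ has sum at least $\sqrt n/2$ with probability at least $1/11$. Hence $\Pr(S_1\ge\sqrt{jk/8})\ge1/(11s)$. The bound follows because $\mathbb E\max_jS_j\ge\mathbb E\max(0,S_2,\dots,S_s)$.

By the *crowded regime* we mean

$$m\to\infty,\qquad N/P^2\to\infty,\qquad b=o(N/\sqrt P). \tag{3}$$

The number $s\ge2$ may depend on $m$. For comparison, the simulations of the adaptive game in [1] have $N=1001$ and $P^2=1024$.

## 3 Success rates

In a crowded game, the winning side tends to alternate between successive occurrences of a history [3]. Jefferies, Hart and Johnson [4] related this to Euler circuits of the de Bruijn graph, and Metzler [5] studied the perfectly alternating dynamics. We first prove the version of this picture that we need.

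Let $q_t(\mu)$ be the sum of the winning sides at the steps before time $t$ at which the history was $\mu$. A strategy $\sigma$ then has $(t+\sigma\cdot q_t)/2$ virtual points. The mean action of the adaptive agents is thus a function $A(q,\mu)$ of the vector $q=q_t$ and the current history $\mu$.

Suppose that $q\in\{-1,0,1\}^P$ has $k$ nonzero entries. An agent's choice depends only on the corresponding $k$ components of his strategies, and it treats these components symmetrically. Hence $\mathbb EA(q,\mu)=q(\mu)g(k)$, which we read as $0$ when $k=0$. Put $\eta=3\sqrt{P/N}$. Hoeffding's inequality shows that

$$|A(q,\mu)-q(\mu)g(k)|\le\eta\quad\text{for all }q\in\{-1,0,1\}^P\text{ and all }\mu, \tag{4}$$

except with probability $2P3^Pe^{-9P/2}\le e^{-P}$. We assume (4) from now on. By (2) and (3), both $\eta$ and $b/N$ are $o(g(P))$. We take $m$ large enough that $\eta+b/N<g(P)$.

Call a history *open* if $q_t(\mu)\ne0$ and *closed* otherwise, and let $k_t$ be the number of open histories. At a closed history, either side may win, and $q_t(\mu)$ becomes $\pm1$. At an open history, the majority chooses $q_t(\mu)$ whatever the outsiders do, so the history closes. By induction, $q_t\in\{-1,0,1\}^P$ at all times.

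By (4), the loss at an opening step is at most $\eta/2$ in absolute value. The loss at a closing step is within $\eta/2$ of $g(k_t)/2$. Therefore

$$\Big|\,L(T)-\frac1{2T}\sum_{t<T,\ t\text{ closing}}g(k_t)\Big|\le\frac\eta2=o(L_0). \tag{5}$$

There are $(T-k_T)/2$ closing steps, which is half of the steps in the long run.

Exactly $2^{P-k_t}$ of all the possible strategies are tied for first place. The assumption of a single best strategy thus amounts to $k_t=P$, and (5) shows that ties make the closing steps more costly. The overlap between successive histories limits the number of ties.

**Lemma 1.** *Let $\Delta_t$ be the distance from $t$ to the nearest multiple of $2P$. For any sequence of winning sides with $q_t\in\{-1,0,1\}^P$,*

$$k_t\ge\frac{\Delta_t}{m+1}-2. \tag{6}$$

*Proof.* For a word $z$ of length at most $m+1$, let $n(z)$ count the times $1,\dots,t$ at which the record of winning sides ends in $z$. The record includes the initial history. Put

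$$D_j=\sum_{|z|=j}|n(z)-t2^{-j}|,$$

so that $D_0=0$.

Let $|z|=j\le m$. The sum $n(z1)+n(z0)$ counts the times $0,\dots,t-1$ at which the record ends in $z$. Its differences from $n(z)$ therefore total at most $2$ in absolute value. The difference $n(z1)-n(z0)$ is the sum of $q_t(\mu)$ over the histories ending in $z$. Since $|\alpha|+|\beta|\le|\alpha+\beta|+|\alpha-\beta|$, we get $D_{j+1}\le D_j+2+k_t$.

Hence $D_{m+1}\le(m+1)(k_t+2)$. On the other hand, the $2P$ counts in $D_{m+1}$ are integers, so $D_{m+1}\ge\Delta_t$. ∎

**Theorem 1.** *In the crowded regime (3), with probability at least $1-e^{-P}$, the following bounds hold for every initial history and every behaviour of the outsiders:*

$$\liminf_{T\to\infty}L(T)\ge\Big(\frac12-o(1)\Big)L_0,$$

$$\limsup_{T\to\infty}L(T)\le\min\Big\{\frac14,\sqrt{\frac{6(m+1)\ln s}{P}}\Big\}+o(L_0).$$

*In particular, the long-run loss is at most $C\sqrt m\,L_0$.*

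*Proof.* The lower bound and the bound $1/4$ follow from (5), since $g(P)\le g(k_t)\le1$.

At a closing step $k_t\ge1$, so (6) gives $3(m+1)k_t\ge\max(1,\Delta_t)$. By (2),

$$g(k_t)\le\sqrt{\frac{6(m+1)\ln s}{\max(1,\Delta_t)}}.$$

The average of $\max(1,\Delta_t)^{-1/2}$ over a period of length $2P$ is at most $2/\sqrt P$. Substituting in (5) gives the remaining bound. The last statement follows from (1) and (2). ∎

Since $q_t$ is bounded, every strategy has long-run success rate exactly $1/2$. The unused strategies therefore have success rate $1/2+L(T)/(s-1)$, up to a term that vanishes as $T\to\infty$. This proves, in the crowded regime, the conclusion of [1] that adaptation favours the unused strategies.

## 4 The minority game with producers

Agents with a single strategy are called producers [6]. Agents who always make the same choice were studied in [7]. We now take the outsiders to be producers who all share one strategy, and we assume

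$$b>3\sqrt{PN}. \tag{7}$$

This is compatible with (3), for example with $b$ close to $4\sqrt{PN}$.

Choose a set of histories, and reverse the decision of every strategy of every agent on these histories. We call the resulting population a *copy*. All $2^P$ copies have the same distance between every pair of strategies.

**Theorem 2.** *Assume (3) and (7), with the outsiders sharing one fixed strategy, and start from the history $1^m$. With probability at least $1-e^{-P}$, the population has two copies whose long-run losses $L_-$ and $L_+$ satisfy*

$$L_-=\Big(\frac12+o(1)\Big)L_0,\qquad L_+\ge c\min\Big\{1,\sqrt{\frac{m\ln s}{P}}\Big\}.$$

*If $\ln s\le P/m$, then $L_+/L_0$ has exact order $\sqrt m$. If $P/m\ll\ln s\ll P$, the success rates of the two copies tend to $1/2$ and $1/4$, while the formula of [1] tends to $1/2$.*

The de Bruijn graph has the histories as its vertices. Each word of length $m+1$ is an edge from its first $m$ bits to its last $m$ bits. An Euler circuit uses every edge once and spells a de Bruijn sequence. We define the *width* of such a circuit as the largest number of vertices that, at one moment, have exactly one outgoing edge used.

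We use two known results.

1. Suppose that every vertex of a directed multigraph has equal in-degree and out-degree, and order the outgoing edges at each vertex. Suppose also that the last edges of the vertices other than a given root form a spanning tree directed towards the root. Then the walk from the root that uses the edges in these orders is an Euler circuit [8].
2. The circuit from $1^m$ that always tries $0$ before $1$ spells the lexicographically least de Bruijn sequence. Cooper and Heitsch [9] proved that the largest difference between the numbers of zeros and ones in a prefix of this sequence has order $P\log m/m$. For this circuit, that difference is the width.

This is the smallest width we know of in the literature. In Sec. 5 we remove the logarithm.

**Theorem 3.** *For all large $m$ and every starting vertex, the de Bruijn graph has an Euler circuit of width at most $CP/m$. Every Euler circuit has width at least $P/(m+1)-2$.*

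*Proof of Theorem 2.* Reversing decisions on a set of histories only changes the corresponding signs of $q$ and $A$. So if (4) holds for the population, it holds for all the copies.

By (7), $b/N>\eta$. At a closed history $\mu$, the producers therefore decide the majority, and the winning side $f(\mu)$ is the opposite of their decision. Every function $f$ arises from some copy. The winning sides at the successive visits to $\mu$ are $f(\mu)$, its opposite, $f(\mu)$, and so on.

For the first copy, take $f\equiv1$. Consider the multigraph in which each edge of the de Bruijn graph is repeated as many times as it contains ones. A vertex with $j$ ones has in-degree and out-degree $2j+1$, and its exits can be ordered $1,0,1,\dots,1$. The last exits form a tree directed towards $1^m$. By the first result above, the game runs through this whole multigraph and returns to $1^m$ with every history open.

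The next two exits at each vertex are $0$ and then $1$. From this point on, the game repeats the circuit of the second result. The closed histories are those with exactly one exit used in the current round, so $k_t\ge P-O(P\log m/m)$. Since $kg(k)$ is non-decreasing, $g(k_t)=(1+o(1))g(P)$. Equation (5) gives the value of $L_-$.

For the second copy, take the circuit of Theorem 3 starting at $1^m$, and let $f(\mu)$ be its first exit from $\mu$. The game follows this circuit, returns to $q=0$, and repeats. Thus $k_t\le CP/m$ at all times, and

$$L_+\ge\tfrac14\,g(\lceil CP/m\rceil)-o(L_0).$$

Equation (2) gives the stated bound. Together with Theorem 1, it gives the order of $L_+/L_0$ when $\ln s\le P/m$.

Finally, suppose that $P/m\ll\ln s\ll P$. Then $L_0\to0$ by (2). With probability tending to one, one of $s$ strings of $\lceil CP/m\rceil$ random signs is entirely positive. Hence $g(\lceil CP/m\rceil)\to1$, and so $L_+\to1/4$. ∎

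## 5 A circuit of optimal width

The lower bound in Theorem 3 is Lemma 1 at $t=P$. For the upper bound, we colour the edges so that a walk can keep its colour forever and different colours meet at few vertices. We then traverse the colours in a nested order.

Each bit of the colour is normally the sum of two bits of the history, one that entered recently and one that will soon leave. When the second one leaves, the entering bit is chosen so as to preserve the colour. This needs a clock that can be read from the history and that ticks at a rate of order $1/m$. For the clock we borrow the window-extremum rule used to sample strings [10, 11].

We describe a walk by a string $(x_p)$. The vertex at time $t$ is $x_{t+1}\cdots x_{t+m}$, and the bit appended at time $t$ is $x_{t+m+1}$. A vertex or an edge may be extended arbitrarily to such a string. We assume that $m$ is large and put

$$w=\Big\lfloor\frac{m+1}{20.5}\Big\rfloor,\qquad R=\lceil2\log_2m\rceil,\qquad\ell=\lfloor\sqrt m\rfloor .$$

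Thus $m=20w+w/2+O(1)$.

We use the following estimate twice. For $n\ge4(j+1)$,

$$\Pr(n\text{ random bits do not contain }01^j)\le\exp(-n2^{-j}/8). \tag{8}$$

Indeed, the word $01^j$ cannot overlap itself, so a block of length $2(j+1)$ contains it with probability at least $(j+1)2^{-j-1}$. There are at least $n/(4(j+1))$ disjoint blocks.

### 5.1 Marks and levels

The *height* of position $p$ is the largest $j\le w$ such that $x_{p-1}\cdots x_{p+j-1}=01^j$. It is $0$ if there is no such $j\ge1$. The *window* of time $t$ consists of the positions $t+10w,\dots,t+11w$. We call $t$ a *mark* if the greatest height in its window is attained at one of the two ends.

Any $w$ consecutive times $t,\dots,t+w-1$ include a mark. To see this, take a position $p$ of greatest height in $[t+10w,t+12w-1]$. One of $p-10w$ and $p-11w$ is among the given times, and it is a mark. Consecutive marks are therefore at most $w$ apart.

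The *level* of a time is its distance to the nearest mark. The *core* of the vertex at time $u$ consists of its bits in positions $u+7w,\dots,u+15w$. The core determines the marks in $[u-2w,u+2w]$, and hence the levels in $[u-w-1,u+w+1]$. In particular, each vertex has a well-defined level. Let $V_i$ be the set of vertices of level $i$. We claim that

$$|V_i|\le CP/m\qquad\text{for all }i. \tag{9}$$

Take a random string, and suppose that a given end of a window has the greatest height $j\le w/20$. Then $01^{j+1}$ is absent from the second half of the window with its last two positions removed. This stretch has at least $w/3$ bits, and it is disjoint from the bits that decide whether the given end has height $j$. By (8), the probability of a mark is at most

$$2\Big(2^{-w/20}+\sum_{j\ge0}2^{-j}e^{-w2^{-j}/48}\Big)=O(1/w).$$

Level $i$ at time $u$ requires a mark at $u-i$ or $u+i$, which proves (9).

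### 5.2 Colours

We give each edge a colour $F=(F_0,\dots,F_R)\in\{0,1\}^{R+1}$. Its *$i$-prefix* is $(F_0,\dots,F_{i-1})$.

**Lemma 2.** *There is a colouring with the following properties for $0\le i\le R+1$.*

*(a) At a vertex of level at least $i$, the two incoming and two outgoing edges all have the same $i$-prefix.*

*(b) At a vertex of level $j<i$, the incoming edges differ in $F_j$, and so do the outgoing edges. The two incoming $i$-prefixes are the same as the two outgoing ones.*

*(c) Among the vertices with a given core of level at least $i$, all $2^i$ prefixes are equally frequent.*

*Proof.* Properties (a) and (b) are trivial for $i=0$. Assume them for some $i\le R$. At each vertex of level less than $i$, pair each incoming edge with the outgoing edge that has the same $i$-prefix. To obtain (a) and (b) for $i+1$, it suffices to choose $F_i$ so that:

- it is constant on the four edges at a vertex of level greater than $i$;
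- it separates the two incoming edges, and also the two outgoing edges, at a vertex of level $i$;
- it agrees on paired edges.

Call the edge from time $u$ to time $u+1$ *short* if there are times $t\le u<t'$ of level $i$ with $t'-t\le w$. Take the closest such times and set

$$F_i=x_{t+m+1}+x_{t'}\pmod2. \tag{10}$$

Both bits belong to the edge. The core of either endpoint determines whether the edge is short, and it determines $t$ and $t'$.

At a vertex whose level is not $i$, either no edge is short, or all four are short with the same $t$ and $t'$. In the second case both bits in (10) lie in the vertex, so the four values agree. If the vertex is at time $u$ and its level exceeds $i$, the second case holds. Indeed, if $a<u<a'$ are the neighbouring marks, then $t=a+i$ and $t'=a'-i$.

At a vertex of level $i$ at time $u$, the outgoing edges are both short or both not. If they are short, then $t=u$, and (10) is the appended bit plus a bit of the vertex. The two values therefore differ. The same holds for the incoming edges, with $t'=u$ and the departing bit $x_u$.

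The remaining edges have endpoints of level at most $i$. The pairings join them into closed trails, and into trails that begin and end at level $i$. Give the closed trails the value $0$. Link two of the other trails if they begin at the same vertex, and also if they end at the same vertex. Each trail has exactly one link of each kind, so the links form even cycles. Assign the values $0$ and $1$ alternately around these cycles. All three requirements now hold.

For (c), the prefix of such a vertex is given by $F_j=x_{a+j+m+1}+x_{a'-j}$ for $j<i$. These $2i$ positions are distinct, are determined by the core, and lie outside it. ∎

Call a vertex, or a time, *forced* if its level is at most $R$, and *free* otherwise. At a free vertex, a walk keeps its colour whichever bit is appended. At a forced vertex, exactly one of the two bits keeps the colour. Every colour has equal in-degree and out-degree at each vertex, so each of its connected components has an Euler circuit.

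### 5.3 The main components

We next show that almost all edges lie in one main component per colour. The method is to steer a walk, within its colour, onto a standard periodic string.

Let $z=01^{j_0}$, where $j_0=\lceil0.9\log_2m\rceil$. A position $p$ of a vertex is *tall* if an occurrence of $z$ inside the vertex begins at $p-1$. A vertex $x_1\cdots x_m$ is *ready* if:

- it has no run of $\ell$ ones;
- every $w$ consecutive bits of it contain $z$;
- it has at most $m^{1/4}$ tall positions, and none is within $2\ell$ of a multiple of $w$.

Call the positions $m+2,\ m+2+w,\ m+2+2w,\dots$ *heads*. The *slot* of a head $p$ is the interval $[p-1,p+\ell]$. Let $(y_p)_{p>m}$ be the string that reads $01^\ell0$ on every slot and is zero elsewhere.

A *steered walk* starts from a ready vertex at time $0$. It appends $y_{t+m+1}$ at every free time $t$, and an arbitrary bit at every forced time.

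**Lemma 3.** *In a steered walk, time $0$ is free, and the marks from time $m$ onwards are exactly the times congruent to $m+2$ modulo $w$. If the walk eventually keeps a colour $F$, it eventually repeats a closed walk $W_F$ that depends only on $F$.*

*Proof.* Let $\Lambda$ consist of the residues modulo $w$ of $m+2$ and of the tall positions of the starting vertex. All of these residues are more than $2\ell$ from zero. We prove by induction that every forced time $t\ge0$ is within $R$ of $\Lambda$ modulo $w$.

Assume this for the earlier times. The bits of a slot are appended at times congruent to $0,\dots,\ell+1$, and none of these has been forced. Thus the slots agree with $y$ as far as they have been written. In particular, $x_{m+1}=0$ if $t\ge1$.

Outside the slots, a one can be appended only at a forced time. A run of forced times has length at most $|\Lambda|(2R+1)<\ell$. Consequently, among the positions $2,\dots,t+m-w$, the heads have height $\ell$ and all others have smaller height.

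If $t$ is forced, there is a mark $a$ with $|a-t|\le R$. Its window lies within the range of positions just considered. There are two cases.

- If the window contains a head, its positions of greatest height are heads.
- Otherwise the window ends before $m+2$. It then contains $w$ consecutive bits of the starting vertex, and hence a tall position. No run of ones crosses position $m+1$, so its positions of greatest height are tall positions of the starting vertex.

One position of greatest height is an end of the window, and both ends are congruent to $a$. So the residue of $a$ lies in $\Lambda$, which completes the induction. In particular, time $0$ is free.

From time $m$ onwards, every window contains a head. The time is then a mark exactly when the ends of its window are heads. This proves the first statement.

Now suppose that the walk keeps the colour $F$. Consider a late time $t$ of level $i\le R$, and let $t'$ be the next time of level $i$. Then $t'-t\le w$, and (10) gives

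$$x_{t+m+1}=F_i+x_{t'}\pmod 2.$$

The bit $x_{t'}$ was appended at time $t'-m-1$, which is within $R+1$ of a multiple of $w$. That time was free, because the late marks are congruent to $w/2+O(1)$. Hence $x_{t'}=y_{t'}$. All late bits are therefore $w$-periodic and determined by $F$. ∎

To see that ready vertices are plentiful, call a vertex *typical* if:

- it has no run of $\lfloor\ell/2\rfloor$ ones;
- every $\lfloor w/2\rfloor$ consecutive bits of it contain $z$;
- it contains $z$ at most $m^{1/5}$ times.

For a random vertex, the first condition fails with probability at most $m2^{-\lfloor\ell/2\rfloor}$. By (8), the second fails with probability at most $m\exp(-cm^{0.1})$. Occurrences of $z$ are disjoint, so the third fails with probability at most $(m^{0.1})^K/K!$, where $K=\lceil m^{1/5}\rceil$. Thus only $o(P/m)$ vertices are atypical.

Suppose that a walk is at typical vertices at times $0$ and $m$. The string $x_1\cdots x_{2m}$ then satisfies the first two conditions for readiness and contains $z$ at most $2m^{1/5}+1$ times. Among the times $0,\dots,w-1$, the condition on residues excludes at most $(2m^{1/5}+1)(4\ell+1)<w$. Hence *a walk that visits typical vertices $m$ steps apart passes through a ready vertex.* In particular, ready vertices exist.

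**Lemma 4.** *One can choose a connected component $\Gamma_F$ of each colour $F$ so that the following hold.*

*(a) For every $F$ and every $i\le R$, the component $\Gamma_F$ shares a vertex with some $\Gamma_{F'}$, where $F'$ has the same $i$-prefix as $F$ and $F'_i\ne F_i$.*

*(b) Only $o(P/m)$ edges lie outside these components.*

*Proof.* If some steered walk eventually keeps the colour $F$, let $\Gamma_F$ be the component containing $W_F$. A ready vertex is free, and a steered walk can keep its colour from the start. So $\Gamma_F$ is defined for the colour $F$ of any ready vertex, and it contains that vertex.

Take a steered walk that has reached $W_F$. At a late time of level $i$, append the other bit. By Lemma 2, the new edge has a colour $F'$ of the kind required in (a). Keep this colour afterwards. The walk is still steered, so it reaches $W_{F'}$. Thus $\Gamma_{F'}$ is defined and meets $\Gamma_F$.

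Applying this step as needed for $i=0,1,\dots,R$ reaches any prescribed colour. So $\Gamma_F$ is defined for all $F$, and (a) holds.

Any other component contains no ready vertex. Along its Euler circuit, repeated periodically, two vertices $m$ steps apart are therefore never both typical. At least half of its edges must then leave atypical vertices. The total number of edges in these components is at most four times the number of atypical vertices, which proves (b). ∎

### 5.4 The circuit

We join the components by the classical device of inserting one circuit into another at a common vertex. For $0\le i\le R+1$ and a vertex $v$ of $\Gamma_F$, define a *tour of type $(F,i)$* from $v$ recursively:

1. Take an Euler circuit of $\Gamma_F$ starting at $v$.
2. For each $j$ with $i\le j\le R$, apply Lemma 4(a) to $F$ and $j$ to get a colour $F'$ and a common vertex. At one visit to that vertex, insert a tour of type $(F',j+1)$.

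By downward induction on $i$, this tour uses exactly once the edges of all the chosen components that have the same $i$-prefix as $F$.

Take a tour of type $(F,0)$. The edges it misses form a graph with equal in-degrees and out-degrees. Each connected component of this graph meets the tour, because the de Bruijn graph is connected. Inserting their Euler circuits gives an Euler circuit of the whole graph.

Stop this circuit at any moment. Call a $j$-prefix *active* if some, but not all, of the edges in the chosen components with that prefix have been used. We claim that at most $j+1$ prefixes of length $j$ are active.

Given a $j$-prefix $\alpha$, start from the outermost tour. Whenever the colour of the current tour first disagrees with $\alpha$ at an index $j'<j$, pass to the tour inserted for $j'$. This ends at a tour of type $(F,i)$ in which $i\le j$ and $F$ has prefix $\alpha$. That tour contains all the chosen components with prefix $\alpha$.

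If $\alpha$ is active, this tour has begun and has not finished. Different prefixes $\alpha$ give different tours. The tours in progress are nested, and their indices $i$ increase strictly, so at most $j+1$ of them have $i\le j$. This proves the claim.

Now consider a vertex with exactly one outgoing edge used, and let $j$ be the smaller of its level and $R+1$. By Lemma 2(a), either it has an outgoing edge outside the chosen components, or its $j$-prefix is active. By Lemma 2(c), Lemma 4(b) and (9), the number of such vertices is at most

$$\sum_{j=0}^{R}\frac{j+1}{2^j}|V_j|+\frac{R+2}{2^{R+1}}P+o\Big(\frac Pm\Big)\le\frac{CP}{m}.$$

Finally, start the same circuit at another point. The set of vertices with one exit used is then the symmetric difference of two such sets for the original starting point, so the width at most doubles. This proves Theorem 3. ∎

Rotation-invariant sets of words, which underlie the lexicographically least sequence, cannot give this width. Suppose that the edges used at time $P$ differ from a rotation-invariant set in $O(P/m)$ edges. By the Kahn–Kalai–Linial theorem [12], a subset of $\{0,1\}^{m+1}$ of density near $1/2$ has a coordinate of influence at least $c\log m/m$. For a rotation-invariant set, the last coordinate has this influence too. The width is then at least $cP\log m/m$.

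## 6 Conclusions

In the crowded regime (3), the loss of the adaptive agents is governed by the number of strategies tied for first place. This supports the explanation that D'Hulst and Rodgers offered for the error in their formula. For fixed $s$, the long-run loss lies between $1/2-o(1)$ and $O(\sqrt m)$ times their value.

With a vanishing fraction of producers, both ends are reached, the upper one up to a constant factor, by populations with identical Hamming distances. Any prediction of the loss from these distances is therefore wrong by a factor of at least $cm^{1/4}$ for one of the two. The bounds also apply to the standard game without outsiders, but the examples need the producers. We have not determined where a typical population with $b=0$ lies within the range.

The results also bear on Cavagna's claim [13] that real histories can be replaced by random ones, which [1] regarded as supported by the geometric approach. Differences between the two kinds of history have been reported in [14, 15]. With independent uniform histories, (5) still holds, and the open histories are those seen an odd number of times. The long-run loss of every copy is then $\mathbb E[kg(k)]/(2P)+o(L_0)$, where $k$ is binomial with parameters $P$ and $1/2$. The main term lies between $L_0/2$ and $L_0$. For fixed $s$ in regime (3), the largest factor by which real histories can increase the loss therefore has order exactly $\sqrt m$.
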